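\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[textwidth=460pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Ent}{Ent}

\title[Sharp smoothness for the Trade-off Invariance Principle]{Trade-off Invariance Principle for critical points: the sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

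\begin{document}

\begin{abstract}
We study functionals $H_\alpha=F+\sum_{j=1}^m\alpha_jG_j$ on an open subset of $\R^n$, where the regularizers $G_j$ have independent gradients. We call $\alpha$ exceptional if $H_\alpha$ has two critical points with equal energy and different values of the regularizers. Fornasier, Klemenc and Scagliotti showed that, for one regularizer, the {\L}ojasiewicz inequality makes such parameters rare. We determine how much smoothness is needed in place of that inequality. The critical H\"older exponent is $2-\frac1{2n}$ if $n=m$, it is $\frac52$ if $n=m+1$, and it is $2(n-m)$ otherwise. Above it, almost no parameter is exceptional. Below it, for any given regularizers, every parameter can be exceptional. More precisely, we compute the largest Hausdorff dimension of the exceptional set for all $n$, $m$ and every degree of smoothness. As consequences, we obtain a sharp Sard theorem for the bitangent hyperplanes of a graph, and a form of the Principle for Tikhonov regularization in Hilbert spaces.
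\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $F\colon U\to\R$ be an objective and $G=(G_1,\dots,G_m)\colon U\to\R^m$ a vector of regularizers, and consider
\begin{equation*}
H_\alpha(u)\coloneqq F(u)+\alpha\cdot G(u),\qquad \alpha\in\R^m.
\end{equation*}
The Trade-off Invariance Principle of Fornasier, Klemenc and Scagliotti \cite{FKS} says that, for almost every $\alpha$, all the minimizers of $H_\alpha$ have the same value of $G$. It needs no hypothesis on $U$, $F$ or $G$. For a nonconvex functional, however, a descent method or a quasistatic evolution only reaches critical points. One then wants to know whether the energy of a critical point still determines how it is split between the competing terms. In this paper we show that this depends on the smoothness of the data, and we find the exact dependence.

\begin{defn}\label{def:exceptional}
A triple $(u_0,u_1,\alpha)\in U\times U\times\R^m$ is a \emph{witness} if
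\begin{equation*}
\nabla H_\alpha(u_0)=\nabla H_\alpha(u_1)=0,\qquad H_\alpha(u_0)=H_\alpha(u_1),\qquad G(u_0)\neq G(u_1).
\end{equation*}
The \emph{exceptional set} $E(F,G)$ consists of the parameters $\alpha$ that occur in a witness.
\end{defn}

Unless otherwise stated, $U\subset\R^n$ is open and non-empty, and $1\le m\le n$. We call $G$ \emph{regular} if $DG$ has rank $m$ everywhere, and we denote by
\begin{equation*}
\ell\coloneqq n-m
\end{equation*}
the dimension of its level sets. For $s=k+\beta$, with $k$ an integer and $0<\beta\le1$, we write $\C^s\coloneqq C^{k,\beta}_{\mathrm{loc}}$. In particular, $\C^2=C^{1,1}_{\mathrm{loc}}$.

\begin{theorem}[Smoothness threshold]\label{thm:threshold}
Let $s>1$, let $G\in\C^s(U;\R^m)$ be regular, and set
\begin{equation*}
s^\star\coloneqq
\begin{cases}
2-\frac1{2n} & \text{if }\ell=0,\\
\frac52 & \text{if }\ell=1,\\
2\ell & \text{if }\ell\ge2.
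\end{cases}
\end{equation*}
\begin{enumerate}
\item If $s>s^\star$, then $E(F,G)$ is Lebesgue negligible for every $F\in\C^s(U)$.
\item If $s<s^\star$, then there exists $F\in\C^s(U)$ such that $E(F,G)=\R^m$.
\end{enumerate}
\end{theorem}

For the Tikhonov regularizer $G(u)=|u|^2$ in dimension $n=1,2,3,4,5,\dots$ the thresholds are thus $\frac32,\frac52,4,6,8,\dots$ (see Corollary~\ref{cor:tikhonov}).

\begin{remark}
At the endpoint $s=s^\star$, conclusion (1) holds when $\ell\ge2$ (see Remark~\ref{rem:endpoint}). We do not know whether it holds at the endpoint when $\ell\le1$.
\end{remark}

\begin{remark}
Local minimizers need no smoothness at all. Two local minimizers with equal energy are global minimizers on the union of two sets from a countable base of the topology, and the results of \cite{FKS} apply to each such union. The failure in (2) is therefore due to the other critical points.
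\end{remark}

For minimizers, the Principle has its roots in the inverse problems literature (see \cite{IJT} and the account in \cite{FKS}), and it has been carried over to multi-objective optimization in \cite{KS}. For critical points, the closest result is \cite[Theorem~5.1]{FKS}: if $m=1$ and every $H_\alpha$ satisfies the local {\L}ojasiewicz inequality, then the witnesses with $u_0,u_1$ in a given compact set produce countably many parameters. A statement of the same kind, on connected components of the critical set and again under a gradient inequality, is used in \cite[Lemma~3.11]{AFKS} in the study of quasistatic evolutions.

In the absence of a gradient inequality, the natural tool is Sard's theorem \cite{Sard}, whose optimal form on the H\"older scale is known \cite{Whitney,Yomdin,Bates,Moreira}. One applies it to pairs of points, as in multijet transversality \cite{GG}. This gives $\dim E(F,G)\le m-1+2n/s$, where $\dim$ denotes the Hausdorff dimension, and so it calls for $2n$ derivatives (see Remark~\ref{rem:classical}). For regular $G$, this bound is never sharp when it is non-trivial. Our main result gives the correct one, and it implies part (1) of Theorem~\ref{thm:threshold}.

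\begin{theorem}[Dimension of the exceptional set]\label{thm:dimension}
Let $s>1$ and let $G\in\C^s(U;\R^m)$ be regular. Then
\begin{equation*}
\max_{F\in\C^s(U)}\dim E(F,G)=\min\{m,d^\star\},
\end{equation*}
where
\begin{equation*}
d^\star\coloneqq
\begin{dcases}
\frac{3n-1}{2s-1} & \text{if }\ell=0\text{ and }s\le2,\\
m-1+\frac{2\ell+2}{2s-1} & \text{if }\ell=0\text{ and }s>2,\text{ or if }\ell=1,\\
m-1+\frac{2\ell}{s} & \text{if }\ell\ge2.
\end{dcases}
\end{equation*}
\end{theorem}

Already for linear perturbations, this yields a geometric statement that appears to be new.

\begin{corollary}[Sard theorem for bitangents]\label{cor:bitangent}
Let $0<\beta\le1$ and $F\in C^{1,\beta}_{\mathrm{loc}}(\R^n)$. The slopes of the hyperplanes that are tangent to the graph of $F$ at two distinct points form a set of dimension at most $\min\{n,\frac{3n-1}{1+2\beta}\}$, and this bound is attained. The set is negligible if $\beta>1-\frac1{2n}$, and it can be the whole of $\R^n$ if $\beta<1-\frac1{2n}$.
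\end{corollary}
\begin{proof}
For $G(u)=u$, a triple $(u_0,u_1,\alpha)$ is a witness exactly when $u_0\ne u_1$ and the graph has the same tangent hyperplane, of slope $-\alpha$, over $u_0$ and $u_1$. We apply the two theorems with $\ell=0$ and $s=1+\beta$.
\end{proof}

\begin{remark}
The denominator $2s-1$ has no counterpart in Sard's theorem. Informally, it arises as follows. Knowing one very degenerate critical point up to an error $r$ determines $\alpha$ up to $r^{s-1}$. Knowing both points of a witness determines one component of $\alpha$ up to $r^s$. Hence each point has to encode all the digits of $\alpha$ down to the scale $r^{s-1}$, whereas the digits between $r^{s-1}$ and $r^s$ can be shared, half for each. The main work lies in proving that this is both necessary and achievable (Propositions~\ref{prop:flat} and~\ref{prop:flat_example}), and that pairing critical points of different types cannot do better (Proposition~\ref{prop:mixed}). The exponent $2\ell/s$ comes instead from a classical mechanism.
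\end{remark}

We prove the upper bound of Theorem~\ref{thm:dimension} in Section~\ref{sec:upper}. In Section~\ref{sec:lower} we build the matching examples and complete the proofs of both theorems. Section~\ref{sec:consequences} contains applications to Tikhonov regularization, also in infinite dimension, and to Palais--Smale sequences.

\section{Derivation of the upper bound in Theorem~\ref{thm:dimension}}\label{sec:upper}

For $\tau>0$, we denote by $\D(\tau)$ the partition of a Euclidean space into half-open dyadic cubes with side in $(\tau/2,\tau]$, and by $[v]_\tau$ the cube of $\D(\tau)$ that contains $v$. In this section, the constants $C$ do not depend on the scale $r\in(0,1]$.

We write $\lambda_1(M)\ge\dots\ge\lambda_q(M)$ for the singular values of a linear map $M\colon\R^p\to\R^q$, completed by zeros if $p<q$. We shall use Yomdin's estimate for near-critical values (\cite{Yomdin}, see also \cite[Chapter~7]{YC}), which reads as follows. \emph{Let $P\colon\R^p\to\R^q$ be a polynomial map of degree at most $k$, let $B$ be a ball of radius $r$, and let $\Lambda_1\ge\dots\ge\Lambda_q\ge0$ and $\e>0$. Then the image under $P$ of $\{u\in B:\lambda_j(DP(u))\le\Lambda_j\text{ for all }j\}$ can be covered by}
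\begin{equation}\label{eq:yomdin}
C(p,q,k)\Big(1+\sum_{j=1}^q\Lambda_1\cdots\Lambda_j\,(r/\e)^j\Big)
\end{equation}
\emph{balls of radius $\e$.} The next lemma is its standard consequence.

\begin{lemma}[Covering Lemma]\label{lem:covering}
Let $\sigma>1$, $A\ge1$, and let $f$ be a $\C^\sigma$ map from a neighborhood of a closed cube $R\subset\R^p$ to $\R^q$. If $Z\subset R$ has diameter at most $Ar$ and $\lambda_q(Df)\le Ar^{\sigma-1}$ on $Z$, then $f(Z)$ can be covered by $Cr^{-(\sigma-1)(q-1)}$ balls of radius $r^\sigma$. Here $C$ depends only on $p,q,\sigma,A$ and on the $\C^\sigma$ norm of $f$ on $R$. In particular,
\begin{equation}\label{eq:sard}
\dim f(\{\operatorname{rank}Df<q\})\le q-1+\frac{p-q+1}{\sigma}.
\end{equation}
\end{lemma}
\begin{proof}
The Taylor polynomial $P$ of $f$ at a point of $Z$ satisfies $|f-P|\le Cr^\sigma$ and $|Df-DP|\le Cr^{\sigma-1}$ on $Z$. We apply \eqref{eq:yomdin} with $\Lambda_1=\dots=\Lambda_{q-1}=C$, $\Lambda_q=Cr^{\sigma-1}$ and $\e=r^\sigma$. Summing over the $Cr^{-p}$ cubes of $\D(r)$ that meet $R$, and exhausting the domain by countably many cubes $R$, we get \eqref{eq:sard}.
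\end{proof}

We next record that the Lyapunov--Schmidt reduction of a functional loses no derivative. In view of Section~\ref{sec:consequences}, we do so in a Hilbert space.

\begin{lemma}\label{lem:reduction}
Let $U$ be open in a Hilbert space and let $F,G\in\C^s$ with $s>2$. Assume that $\nabla H_{\bar\alpha}(\bar u)=0$ and that $\nabla^2H_{\bar\alpha}(\bar u)$ is Fredholm, and let $\Pi$ be the orthogonal projection onto its kernel $N$. Then there is a $\C^{s-1}$ map $\psi$, defined near $(\Pi\bar u,\bar\alpha)$ in $N\times\R^m$, such that
\begin{equation}\label{eq:graph}
u=\psi(\Pi u,\alpha)\qquad\text{for all $(u,\alpha)$ near $(\bar u,\bar\alpha)$ with }\nabla H_\alpha(u)=0.
\end{equation}
Moreover, $h(y,\alpha)\coloneqq H_\alpha(\psi(y,\alpha))$ is of class $\C^s$, with $\nabla_yh=\nabla H_\alpha(\psi)$ and $\nabla_\alpha h=G(\psi)$.
\end{lemma}
\begin{proof}
The Hessian restricts to an isomorphism of $N^\perp$. By the implicit function theorem, the equation $(\mathrm{Id}-\Pi)\nabla H_\alpha(y+z)=0$ has a locally unique solution $z(y,\alpha)\in N^\perp$, of class $\C^{s-1}$. Then $\psi\coloneqq y+z$ satisfies \eqref{eq:graph}. The vector $\nabla H_\alpha(\psi)$ lies in $N$, so it is orthogonal to the derivatives of $z$, and the formulas for $\nabla h$ follow. They show that $\nabla h\in\C^{s-1}$.
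\end{proof}

\begin{proposition}\label{prop:fredholm}
Let $U$ be open in a separable Hilbert space, let $F,G\in\C^s$ with $s>2$, and let $\nu\ge0$. Consider the witnesses for which the Hessians of $H_\alpha$ at $u_0$ and $u_1$ are Fredholm, with kernels of dimension at most $\nu$. Their parameters form a set of dimension at most $m-1+2\nu/s$.
\end{proposition}
\begin{proof}
By separability it is enough to work near one such witness. Lemma~\ref{lem:reduction} gives two functions $h_0(y_0,\alpha)$ and $h_1(y_1,\alpha)$, and at the given witness $\nabla_\alpha(h_0-h_1)=G(u_0)-G(u_1)\ne0$. After relabelling the coordinates of $\alpha=(\alpha',\alpha_m)$, the equation $h_0=h_1$ is locally equivalent to $\alpha_m=g(y_0,y_1,\alpha')$, with $g\in\C^s$. Every nearby witness solves this equation and satisfies $\nabla_{y_0}h_0=0$ and $\nabla_{y_1}h_1=0$, hence $\nabla_{(y_0,y_1)}g=0$. Its parameter is therefore the value of the map $(y_0,y_1,\alpha')\mapsto(\alpha',g)$ at a point of rank $m-1$. We conclude by \eqref{eq:sard}, with $p\le2\nu+m-1$ and $q=m$.
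\end{proof}

We now return to $U\subset\R^n$ and to a regular $G$. Near each point there are $\C^s$ coordinates $u=(x,t)\in\R^\ell\times\R^m$ in which $G(x,t)=t$. Since the Hausdorff dimension is countably stable, we can fix two closed cubes $R_0,R_1$ in two such charts, with disjoint projections on the $t$-space, and consider only the witnesses with $u_i\in R_i$. If $F_i$ is the expression of $F$ in the $i$-th chart, then $u\in R_i$ is critical for $H_\alpha$ if and only if
\begin{equation}\label{eq:critical}
\nabla F_i(u)=(0,-\alpha).
\end{equation}

\begin{defn}
If $s>2$, a critical point $u$ of $H_\alpha$ is \emph{flat} if $\operatorname{rank}\nabla^2H_\alpha(u)\le m-1$, and it is \emph{curved} otherwise. If $s\le2$, every critical point is called flat.
\end{defn}

The rank of the Hessian at a critical point does not depend on the coordinates, and in our charts $\nabla^2H_\alpha=\nabla^2F_i$. At a curved point, the kernel has dimension at most $\ell$. The next two lemmas measure what one flat point, and what the two points of a witness, reveal about $\alpha$.

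\begin{lemma}[Counting Lemma]\label{lem:counting}
Let $\gamma\coloneqq n+(m-1)(s-2)_+$. As $\alpha$ varies and $u\in R_i$ ranges over the flat critical points of $H_\alpha$, the pair $([u]_r,[\alpha]_{r^{s-1}})$ takes at most $Cr^{-\gamma}$ values.
\end{lemma}
\begin{proof}
There are $Cr^{-n}$ choices of $[u]_r$, and $\alpha=-\nabla_tF_i(u)$. If $s\le2$, this map is H\"older continuous with exponent $s-1$, so each choice leaves at most $C$ values of $[\alpha]_{r^{s-1}}$. If $s>2$, its differential consists of $m$ rows of $\nabla^2F_i$, and so it has rank less than $m$ at flat points. By Lemma~\ref{lem:covering} with $\sigma=s-1$ and $q=m$, each choice leaves at most $Cr^{-(s-2)(m-1)}$ values.
\end{proof}

\begin{lemma}[Crossing Lemma]\label{lem:crossing}
Fix $A\ge1$. Let $Q_0\subset R_0$ and $Q_1\subset R_1$ have diameter at most $Ar$, and let $I\in\D(r^{s-1})$. The parameters of the witnesses in $Q_0\times Q_1\times I$ can be covered by $Cr^{-(m-1)}$ balls of radius $r^s$.
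\end{lemma}
\begin{proof}
We fix one such witness $(\bar u_0,\bar u_1,\bar\alpha)$, and we set $f_i(x,t)\coloneqq F_i(x,t)+\bar\alpha\cdot t$. The $\C^s$ norm of $f_i$ is bounded uniformly, because $|\bar\alpha|\le\max_{R_0}|\nabla F_0|$. Let $(u_0,u_1,\alpha)$ be any witness in $Q_0\times Q_1\times I$. By \eqref{eq:critical}, $|\nabla f_i(u_i)|=|\alpha-\bar\alpha|\le Cr^{s-1}$. Hence Lemma~\ref{lem:covering} with $q=1$ places $f_i(u_i)$ in one of $C$ fixed intervals of length $r^s$. The identity $H_\alpha(u_0)=H_\alpha(u_1)$ reads $(\alpha-\bar\alpha)\cdot(t_1-t_0)=f_0(u_0)-f_1(u_1)$. Since $|t_i-\bar t_i|\le Ar$, we obtain
\begin{equation*}
\big|(\alpha-\bar\alpha)\cdot(\bar t_1-\bar t_0)-f_0(u_0)+f_1(u_1)\big|\le Cr^s.
\end{equation*}
The length of $\bar t_1-\bar t_0$ is bounded from below by the choice of $R_0,R_1$. Thus $\alpha$ lies in one of $C$ fixed slabs of thickness $Cr^s$, and the intersection of each slab with $I$ is covered by $C(r^{s-1}/r^s)^{m-1}$ balls of radius $r^s$.
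\end{proof}

\begin{proposition}\label{prop:flat}
The parameters of the witnesses in which both points are flat form a set of dimension at most $\frac{2\gamma+m-1}{2s-1}$.
\end{proposition}
\begin{proof}
Let $E'$ be this set. For $I\in\D(r^{s-1})$, let $N_i(I)$ be the number of cubes $[u]_r$ such that $u\in R_i$ is a flat critical point for some $\alpha\in I$. Lemma~\ref{lem:counting} gives $\sum_IN_i(I)\le Cr^{-\gamma}$. We can cover $E'\cap I$ either by $I$ itself, or by applying Lemma~\ref{lem:crossing} to each of the $N_0(I)N_1(I)$ pairs of cubes. Bounding a minimum by a geometric mean, we get for the $d$-dimensional Hausdorff content
\begin{align*}
\mathcal H^d_\infty(E'\cap I)&\le C\min\big\{r^{(s-1)d},\,N_0(I)N_1(I)\,r^{sd-m+1}\big\}\\
&\le C\sqrt{N_0(I)N_1(I)}\;r^{((2s-1)d-m+1)/2}.
\end{align*}
We sum over $I$ with the Cauchy--Schwarz inequality, and we find
\begin{equation*}
\mathcal H^d_\infty(E')\le Cr^{((2s-1)d-m+1-2\gamma)/2}.
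\end{equation*}
If $d>\frac{2\gamma+m-1}{2s-1}$, the right-hand side vanishes as $r\to0$.
\end{proof}

We are left with the witnesses that have one point of each type. Here a count at a single scale is not sufficient when $\ell=1$. We show instead that the curved point cannot supply the same information at different scales.

\begin{proposition}\label{prop:mixed}
Let $s>2$. The parameters of the witnesses with one flat point and one curved point form a set of dimension at most $m-1+\frac{\ell+1}{s}+\frac{\ell}{s^2}$.
\end{proposition}
\begin{proof}
We may assume that $u_0$ is flat. By Lemma~\ref{lem:reduction} and countable stability, we may also confine $(u_1,\alpha)$ to a compact set in which every critical point satisfies $u_1=\psi(\Pi u_1,\alpha)$, where $\psi$ is Lipschitz and $\Pi$ has rank at most $\ell$. The resulting set of witnesses is compact. Therefore its projection $E'$ on the parameter space is compact, and there is a Borel selection $E'\ni\alpha\mapsto(u_0,u_1)$ of witnesses.

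Let $0<d<\dim E'$. Frostman's lemma \cite[Theorem~8.8]{Mattila} provides a probability measure on $E'$ that gives mass at most $C\tau^d$ to every ball of radius $\tau$. With respect to it, we regard $\alpha$, $u_0$ and $u_1$ as random variables, and we denote by $\Ent$ the Shannon entropy in base $2$. We choose the scales
\begin{equation*}
T_k\coloneqq\Big(\frac{s}{s-1}\Big)^k,\qquad r_k\coloneqq2^{-T_k},\qquad\text{so that}\quad r_{k+1}^{s-1}=r_k^s.
\end{equation*}
We fix an integer $K$, on which no constant will depend, and we define
\begin{equation*}
X_k\coloneqq\big([u_0]_{r_k},[\alpha]_{r_k^{s-1}}\big),\qquad Z_k\coloneqq[\alpha]_{r_k^s},\qquad Y\coloneqq[\Pi u_1]_{r_K}.
\end{equation*}
By the choice of the scales, $X_{k+1}$ determines both $X_k$ and $Z_k$. Lemma~\ref{lem:counting}, the bound on the measure and the bound on the rank of $\Pi$ give, respectively,
\begin{equation*}
\Ent(X_k)\le\gamma T_k+C,\qquad \Ent(Z_k)\ge ds\,T_k-C,\qquad \Ent(Y)\le\ell T_K+C.
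\end{equation*}
For $k\le K$, the value of $(X_k,Y)$ confines $u_1=\psi(\Pi u_1,\alpha)$ to a set of diameter at most $C(r_K+r_k^{s-1})\le Cr_k$. Hence Lemma~\ref{lem:crossing} implies
\begin{equation*}
\Ent(Z_k\mid X_k,Y)\le(m-1)T_k+C.
\end{equation*}
Using the symmetry of the conditional mutual information, and the inequality $\Ent(Z_k\mid X_k)\ge\Ent(Z_k)-\Ent(X_k)$, we deduce
\begin{align*}
\Ent(Y\mid X_k)-\Ent(Y\mid X_{k+1})&\ge\Ent(Y\mid X_k)-\Ent(Y\mid X_k,Z_k)\\
&=\Ent(Z_k\mid X_k)-\Ent(Z_k\mid X_k,Y)\\
&\ge(ds-\gamma-m+1)T_k-C.
\end{align*}
The sum of the left-hand sides over $k=0,\dots,K$ is at most $\Ent(Y)$, so
\begin{equation*}
(ds-\gamma-m+1)\sum_{k=0}^KT_k\le\ell T_K+C(K+2).
\end{equation*}
We divide by $T_K$ and let $K\to\infty$. Since $T_K^{-1}\sum_{k\le K}T_k\to s$, we obtain $ds\le\gamma+m-1+\ell/s$. The claim follows from $\gamma+m-1=(m-1)s+\ell+1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dimension}]
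Let first $s\le2$. If $\ell\ge1$, then $d^\star\ge m$ and there is nothing to prove. If $\ell=0$, then $\gamma=n=m$, and Proposition~\ref{prop:flat} gives $\frac{3n-1}{2s-1}$.

Let now $s>2$, so that $2\gamma+m-1=(m-1)(2s-1)+2\ell+2$. Propositions~\ref{prop:flat}, \ref{prop:mixed} and~\ref{prop:fredholm}, the last one with $\nu=\ell$, yield
\begin{equation*}
\dim E(F,G)\le m-1+\max\Big\{\frac{2\ell+2}{2s-1},\ \frac{\ell+1}{s}+\frac{\ell}{s^2},\ \frac{2\ell}{s}\Big\}.
\end{equation*}
If $\ell=0$, the first entry is the largest. The same is true if $\ell=1$, because $\frac2s<\frac{2s+1}{s^2}<\frac4{2s-1}$. If $\ell\ge2$, each of the first two entries is at most the third exactly when $\ell\le s(\ell-1)$, and this holds since $s>2$.
\end{proof}

\begin{remark}\label{rem:endpoint}
Bates \cite{Bates} proved that, for $p>m$, the critical values of a $C^{p-m,1}$ map from $\R^p$ to $\R^m$ are negligible. Let $\ell\ge2$ and $s=2\ell$. This result applies to the map in the proof of Proposition~\ref{prop:fredholm}, for which $p-m\le2\ell-1$ (if $p\le m$, the classical theorem of Sard suffices). It also applies to $\nabla_tF_i\in C^{2\ell-2,1}$, for which $p-m=\ell\le2\ell-2$, and this disposes of all the witnesses with a flat point. Hence $E(F,G)$ is negligible.
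\end{remark}

\section{Derivation of the lower bound and of Theorem~\ref{thm:threshold}}\label{sec:lower}

We first work with the model regularizer $G(x,t)=t$. As in Whitney's example \cite{Whitney}, we prescribe the values and the gradient of $F$ on a Cantor set.

A \emph{tree of cubes} in $\R^p$ with ratio $\theta\in(0,1)$ is a sequence $(\T_k)_{k\ge k_0}$ of finite families of closed cubes of side $r_k=\theta^k$, with two properties. The concentric doubles $2Q$ of the cubes $Q\in\T_k$ have disjoint interiors, and for $k>k_0$ each of them is contained in a cube $\hat Q\in\T_{k-1}$, the \emph{parent} of $Q$. The cubes of $\T_{k_0}$ are the \emph{roots}. Each cube has room for $\lfloor1/(2\theta)\rfloor^p$ children.

\begin{lemma}[Gluing Lemma]\label{lem:gluing}
Let $\sigma>s>1$. Assign to every cube of a tree an affine function $L_Q$, in such a way that $|L_Q-L_{\hat Q}|\le Mr_k^\sigma$ on $2Q$ for all $Q\in\T_k$, $k>k_0$, with a fixed $M$. Then there exists $F\in\C^s(\R^p)$ such that, whenever nested cubes $Q_k\in\T_k$ shrink to a point $u$,
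\begin{equation*}
F(u)=\lim_{k\to\infty}L_{Q_k}(u),\qquad\nabla F(u)=\lim_{k\to\infty}\nabla L_{Q_k}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\zeta_Q$ be rescaled copies of one smooth cut-off, equal to $1$ near $Q$ and supported in the interior of $2Q$. We set $f_k\coloneqq\sum_{Q\in\T_k}\zeta_Q\,(L_Q-L_{\hat Q})$, with $L_{\hat Q}\coloneqq0$ for the roots. For $k>k_0$ and every $j$ we have $\|D^jf_k\|_\infty\le C_jMr_k^{\sigma-j}$. By interpolation, the $\C^s$ norm of $f_k$ is at most $CMr_k^{\sigma-s}$, so $F\coloneqq\sum_kf_k$ converges in $\C^s$. Its partial sum up to the index $k$ equals $L_{Q_k}$ near $Q_k$.
\end{proof}

We next split a set of digits into two halves. For $0<\delta\le1$ and $i\in\{0,1\}$, let
\begin{equation*}
K_i\coloneqq\Big\{\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ 2)}\omega_j\,2^{-\lceil j/\delta\rceil}\ :\ \omega_j\in\{0,1\}\Big\},
\end{equation*}
and let $K_i^N\subset K_i$ consist of the sums in which $\omega_j=0$ whenever $\lceil j/\delta\rceil>N$. Among any $b$ consecutive binary places, $\delta b/2+O(1)$ are used by $K_i$, and no place is used by both sets. Hence the following holds, with $C$ depending only on $\delta$.
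\begin{itemize}
\item[(K1)] If $0<\tau'\le\tau\le1$, the intersection of $\Z+K_i$ with an interval of length $\tau$ is covered by $C(\tau/\tau')^{\delta/2}$ intervals of length $\tau'$. Moreover, $\#K_i^N\le C2^{N\delta/2}$.
\item[(K2)] The set $K_0^N+K_1^N$ consists of $2^{\lfloor N\delta\rfloor}$ multiples of $2^{-N}$ in $[0,1)$. The set $K_0+K_1$ has dimension $\delta$, and it equals $[0,1]$ if $\delta=1$.
\end{itemize}

The first example uses curved critical points. It rests on the classical device of adding two Cantor sets of critical values (see \cite{Grinberg}).

\begin{proposition}\label{prop:curved_example}
Let $m=1$, $s>1$, $0<\delta\le1$ and $\delta s<2\ell$. There exists $F\in\C^s(\R^\ell\times\R)$ such that every $\alpha\in K_0+K_1$ is exceptional, with witnesses in a bounded set.
\end{proposition}
\begin{proof}
We take $\sigma>s$ with $\delta\sigma<2\ell$, and a tree in $\R^\ell$ with $k_0=0$, two roots and ratio $2^{-N/\sigma}$. The cubes of level $k$ under the $i$-th root are indexed by $z\in K_i^{Nk}$, the parent is obtained by truncating the sum, and $L_Q\equiv(-1)^iz$. Each cube needs at most $C2^{N\delta/2}$ children, and there is room for them when $N$ is large. Lemma~\ref{lem:gluing} gives $\phi\in\C^s(\R^\ell)$ which, for every $z_i\in K_i$, has a critical point $x_i$ in the $i$-th root with $\phi(x_i)=(-1)^iz_i$. Let $\chi$ be smooth and equal to $i$ near the $i$-th root, and set
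\begin{equation}\label{eq:curved}
F(x,t)\coloneqq\phi(x)+\tfrac12\big(t-\chi(x)\big)^2.
\end{equation}
The points $(x_0,-\alpha)$ and $(x_1,1-\alpha)$ are critical for $H_\alpha$, with energies $z_0-\alpha^2/2$ and $\alpha-z_1-\alpha^2/2$. These coincide when $\alpha=z_0+z_1$.
\end{proof}

The second example produces the denominator $2s-1$. We grow two trees together, and each of them corrects one half of the digits of the difference of the energies. These corrections reveal a part of the digits of $\alpha$ in advance, so that fewer children are needed when the gradient has to be refined.

\begin{proposition}\label{prop:flat_example}
Let $s>1$, $0<\delta\le1$ and $d\coloneqq m-1+\delta$, and assume that
\begin{equation}\label{eq:room}
(2s-1)\,d<2n+m-1.
\end{equation}
For every $\eta>0$ there exist $F\in\C^s(\R^\ell\times\R^m)$ and a set $S\subset E(F,G)$ with $\dim S\ge d-\eta$, whose points have witnesses in a bounded set. If $\delta=1$, then $S$ is a cube.
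\end{proposition}
\begin{proof}
We fix $\sigma>s$ that still satisfies \eqref{eq:room}, and a large integer $N\ge\sigma$. In this proof, the positive constants $c,C$ depend neither on $N$ nor on $k$. We set
\begin{equation*}
\e_k\coloneqq2^{-Nk},\qquad r_k\coloneqq\e_k^{1/\sigma},
\end{equation*}
and we let $\rho_k$ be the largest power of $2$ such that $\rho_kr_k\le\e_{k+1}$. Then $\rho_k\to0$ and
\begin{equation}\label{eq:rho}
1\le\rho_k/\rho_{k+1}\le2^{1+N(1-1/\sigma)}\le2^N.
\end{equation}
We choose $k_0\ge0$ such that $\rho_{k+1}\ge\e_k$ for all $k\ge k_0$.

\smallskip\noindent\emph{Step 1: the inductive scheme.}
For $k\ge k_0$ we construct nested families $\A_k\subset\D(\e_k)$ of cubes of parameters, and a tree $(\T_k)$ in $\R^n$ with ratio $2^{-N/\sigma}$ and two roots. To every $I\in\A_k$ and $i\in\{0,1\}$ we attach a cube $Q^i(I)\in\T_k$ under the $i$-th root, in such a way that $I'\subset I$ implies $Q^i(I')\subset Q^i(I)$. Each $Q\in\T_k$, with center $(x_Q,t_Q)$, carries a number $c_Q$ and a cube of parameters $J_Q\in\D(\rho_k)$, with center $a_Q$. We write
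\begin{gather*}
L_Q(x,t)\coloneqq c_Q-a_Q\cdot(t-t_Q),\qquad b_Q(\alpha)\coloneqq c_Q+\alpha\cdot t_Q,\\
\Delta_I\coloneqq b_{Q^1(I)}-b_{Q^0(I)}.
\end{gather*}
For all $I\in\A_k$ we require that
\begin{equation}\label{eq:invariant}
I\subset J_{Q^0(I)}\cap J_{Q^1(I)}\qquad\text{and}\qquad|\Delta_I|\le(m+4)\,\e_k\ \text{ on }I.
\end{equation}
We start with $\A_{k_0}\coloneqq\{[0,\e_{k_0})^m\}$. The two roots have $x_Q=0$, and $t_Q=0$ and $t_Q=(3,0,\dots,0)$, respectively. Both have $c_Q=0$ and $J_Q=[0,\rho_{k_0})^m$, so \eqref{eq:invariant} holds. The roots have side at most $1$. Hence, at every level,
\begin{equation}\label{eq:slope}
2\le\partial_1\Delta_I\le4,\qquad|\partial_j\Delta_I|\le1\quad\text{for }j\ge2.
\end{equation}

\smallskip\noindent\emph{Step 2: from level $k$ to level $k+1$.}
Let $I\in\A_k$, and let $I'\in\D(\e_{k+1})$ be a subcube of $I$ with center $\alpha'$. We put $I'$ in $\A_{k+1}$ if there exist $z_0\in\Z+K_0^N$ and $z_1\in K_1^N$ such that
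\begin{equation}\label{eq:digits}
\big|\Delta_I(\alpha')-\e_k(z_0+z_1)\big|\le2\e_{k+1},
\end{equation}
and in this case we fix one such pair for $I'$. By \eqref{eq:invariant} we have $|z_i|\le C$, so each $z_i$ takes at most $C2^{N\delta/2}$ values.

Along a row of subcubes parallel to the first axis, $\Delta_I(\alpha')/\e_k$ crosses an interval of length at least $1$, in steps of at most $4\cdot2^{-N}$. Thus (K2) shows that at least $c2^{N\delta}$ cubes of the row are kept. It follows that
\begin{equation}\label{eq:kept}
\text{every $I\in\A_k$ contains at least $c2^{Nd}$ cubes of $\A_{k+1}$.}
\end{equation}
If $\delta=1$, all the subcubes are kept.

The \emph{$i$-th label} of $I'\in\A_{k+1}$ is the triple $(Q,J',z_i)$, where $Q=Q^i(I)$ and $J'$ is the cube of $\D(\rho_{k+1})$ containing $I'$. For each label that occurs, we create one child $Q'$ of $Q$; we check in Step~3 that there is room. We set $Q^i(I')\coloneqq Q'$ for all the cubes $I'$ with that label, and
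\begin{equation*}
J_{Q'}\coloneqq J',\qquad c_{Q'}\coloneqq c_Q-a_Q\cdot(t_{Q'}-t_Q)+(-1)^i\e_kz_i.
\end{equation*}
With this choice,
\begin{align}
b_{Q'}(\alpha)-b_Q(\alpha)&=(-1)^i\e_kz_i+(\alpha-a_Q)\cdot(t_{Q'}-t_Q),\label{eq:b}\\
L_{Q'}(x,t)-L_Q(x,t)&=(-1)^i\e_kz_i-(a_{Q'}-a_Q)\cdot(t-t_{Q'}).\label{eq:L}
\end{align}
For $\alpha\in I'\subset J_Q$, the last term in \eqref{eq:b} is at most $m\rho_kr_k/4\le m\e_{k+1}/4$ in absolute value. Together with \eqref{eq:digits} and \eqref{eq:slope}, this gives
\begin{equation*}
|\Delta_{I'}(\alpha)|\le\Big(2+\frac{m+3}{2}+\frac m2\Big)\e_{k+1}\le(m+4)\,\e_{k+1},
\end{equation*}
so \eqref{eq:invariant} holds at level $k+1$. Since $J'\subset J_Q$, from \eqref{eq:L} we also get
\begin{equation}\label{eq:compatible}
|L_{Q'}-L_Q|\le C\e_k=C2^Nr_{k+1}^\sigma\qquad\text{on }2Q'.
\end{equation}

\smallskip\noindent\emph{Step 3: there is room for the children.}
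We fix $Q\in\T_k$ under the $i$-th root, and we let $S_Q\subset J_Q$ be the union of the cubes $I\in\A_k$ with $Q^i(I)=Q$. Let $\tau'\le\tau$ be powers of $2$ that both belong to $[\e_{k_0},+\infty)$, or both belong to $[\e_{p+1},\e_p]$ for some $k_0\le p<k$. We claim that, for every $J\in\D(\tau)$,
\begin{equation}\label{eq:sparse}
S_Q\cap J\text{ meets at most }C(\tau/\tau')^{m-1+\delta/2}\text{ cubes of }\D(\tau').
\end{equation}
In the first case, $S_Q$ lies in a single cube of $\D(\tau')$. In the second case, if $J$ meets $S_Q$, then $J$ lies in one cube $I\in\A_p$. Every $I'\in\A_{p+1}$ that meets $S_Q\cap J$ is a subcube of $I$, and $Q^i(I')$ is the ancestor of $Q$ at level $p+1$. So all these cubes have the same $i$-th label, and in particular the same $z_i$. By \eqref{eq:digits} and \eqref{eq:slope}, at the center of each cube of $\D(\tau')$ that meets $S_Q\cap J$, the function $\Delta_I/\e_p$ is within $C\tau'/\e_p$ of the fixed set $z_i+\Z+K_{1-i}$. Along a row of cubes of $\D(\tau')$ in $J$, parallel to the first axis, the values of this function at the centers are $2\tau'/\e_p$-separated, and they lie in an interval of length $4\tau/\e_p$. By (K1), at most $C(\tau/\tau')^{\delta/2}$ cubes of the row meet $S_Q$. There are $(\tau/\tau')^{m-1}$ rows, and \eqref{eq:sparse} follows.

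By \eqref{eq:rho} and the inequality $\rho_{k+1}\ge\e_k$, the range of scales $[\rho_{k+1},\rho_k]$ splits into at most two ranges to which \eqref{eq:sparse} applies. Hence $S_Q$ meets at most $C(\rho_k/\rho_{k+1})^{m-1+\delta/2}$ cubes $J'\in\D(\rho_{k+1})$. The number of labels with first entry $Q$ is therefore at most
\begin{equation*}
C\,2^{N(1-1/\sigma)(m-1+\delta/2)}\cdot2^{N\delta/2}=C\,2^{\frac{N}{2\sigma}((2\sigma-1)d-m+1)}.
\end{equation*}
On the other hand, $Q$ has room for $c2^{Nn/\sigma}$ children. Since $(2\sigma-1)d-m+1<2n$, this is enough when $N$ is large, independently of $k$.

\smallskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:compatible}, Lemma~\ref{lem:gluing} provides $F\in\C^s(\R^n)$. Let $S$ be the set of the points $\alpha$ that lie in the closures of all the cubes of a nested sequence $I_k\in\A_k$. For such a sequence, the cubes $Q^i(I_k)$ shrink to a point $u_i$ of the $i$-th root, so $G(u_0)\ne G(u_1)$. The first part of \eqref{eq:invariant} gives $\nabla F(u_i)=(0,-\alpha)$, and the second part gives
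\begin{equation*}
H_\alpha(u_1)-H_\alpha(u_0)=\lim_{k\to\infty}\Delta_{I_k}(\alpha)=0.
\end{equation*}
Thus $(u_0,u_1,\alpha)$ is a witness. If $\delta=1$, then $S=[0,\e_{k_0}]^m$. In general, we distribute a unit mass equally among the kept subcubes at each level. By \eqref{eq:kept}, each cube of $\A_k$ receives at most $(c2^{Nd})^{-(k-k_0)}$. The mass distribution principle yields $\dim S\ge d-C/N$, which exceeds $d-\eta$ for $N$ large.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:threshold} and~\ref{thm:dimension}]
Since $d^\star<m$ exactly when $s>s^\star$, part (1) of Theorem~\ref{thm:threshold} follows from Section~\ref{sec:upper}. It remains to produce the examples.

We first add regularizers. If $(u_0,u_1,\alpha)$ is a witness for $(F,G)$ and $a\in[0,1]$, then $((u_0,-a),(u_1,-a),(\alpha,a))$ is a witness for the objective $F(u)+w^2/2$ with the regularizer $(G(u),w)$. This operation preserves $\ell$, raises $m$ by one, and replaces a set $S$ of exceptional parameters by $S\times[0,1]$. We now distinguish three cases.
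\begin{itemize}
\item If $\ell=0$ and $s\le2$, we use Proposition~\ref{prop:flat_example} directly. Condition \eqref{eq:room} reads $d<\frac{3n-1}{2s-1}$.
\item In the other cases with $\ell\le1$, we use Proposition~\ref{prop:flat_example} in $\R^{\ell+1}$ with one regularizer, which requires $\delta<\frac{2\ell+2}{2s-1}$. Then we add $m-1$ regularizers.
\item If $\ell\ge2$, we use Proposition~\ref{prop:curved_example}, which requires $\delta<2\ell/s$. Then we add $m-1$ regularizers.
\end{itemize}
In each case we obtain, for the model regularizer, functions $F_j\in\C^s(\R^n)$ and sets $S_j$ of exceptional parameters with bounded sets of witnesses, such that $\sup_j\dim S_j\ge\min\{m,d^\star\}$. If $s<s^\star$, we can take $\delta=1$, and every $S_j$ contains a cube.

Let now $G\in\C^s(U;\R^m)$ be any regular map. We choose a locally finite sequence of disjoint open sets $V_j\subset U$, each with $\C^s$ coordinates $u=(x,t)$ in which $G=t$. We pick $\bar u_j\in V_j$ and a cut-off $\chi_j$, compactly supported in $V_j$ and equal to $1$ near $\bar u_j$. In these coordinates we set
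\begin{equation*}
F(u)\coloneqq\chi_j(u)\Big(M_j\tau_j\,F_j\Big(\frac{u-\bar u_j}{\tau_j}\Big)-v_j\cdot t\Big)\qquad\text{on }V_j,
\end{equation*}
and $F\coloneqq0$ elsewhere. Here $M_j>0$ and $v_j\in\R^m$ are arbitrary, and $\tau_j>0$ is so small that the rescaled witnesses lie in the interior of $\{\chi_j=1\}$. Then $F\in\C^s(U)$, and $E(F,G)\supset\bigcup_j(M_jS_j+v_j)$. This proves that the maximum in Theorem~\ref{thm:dimension} is attained. If $s<s^\star$, we choose $M_j$ and $v_j$ so that $M_jS_j+v_j\supset[-j,j]^m$, and we obtain $E(F,G)=\R^m$.
\end{proof}

\begin{remark}\label{rem:classical}
Some hypothesis on $G$ is needed. For arbitrary $F,G\in\C^s$ on $U\subset\R^n$, the proof of Proposition~\ref{prop:fredholm}, with $h_i(u,\alpha)=H_\alpha(u)$ and no reduction, gives the bound $m-1+2n/s$ mentioned in Section~\ref{sec:intro}. For $m=1$ this cannot be improved: take $F=\phi$ and $G=\chi$ from the proof of Proposition~\ref{prop:curved_example}, with $n$ in place of $\ell$.
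\end{remark}

\section{Consequences and applications}\label{sec:consequences}

\subsection{Tikhonov regularization}
The squared norm is not regular at the origin, but this does not change the answer.

\begin{corollary}\label{cor:tikhonov}
Let $G(u)=|u|^2$ on $\R^n$ and let $s>1$. Then
\begin{equation*}
\max_{F\in\C^s(\R^n)}\dim E(F,G)=
\begin{cases}
\min\{1,\frac{2n}{2s-1}\} & \text{if }n\le2,\\[2pt]
\min\{1,\frac{2n-2}{s}\} & \text{if }n\ge3.
\end{cases}
\end{equation*}
The exceptional set is always negligible if $s>\max\{n+\frac12,2n-2\}$, and it can be the whole of $\R$ if $s<\max\{n+\frac12,2n-2\}$.
\end{corollary}
\begin{proof}
We apply Theorems~\ref{thm:threshold} and~\ref{thm:dimension} on $\R^n\setminus\{0\}$. In the examples we choose the sets $V_j$ outside the unit ball, so that $F$ extends by zero to the origin. It remains to bound the parameters of the witnesses $(0,u,\alpha)$. For these, $u$ is a critical point of $v\mapsto(F(0)-F(v))/|v|^2$ with value $\alpha$. By \eqref{eq:sard}, they form a set of dimension at most $\min\{1,n/s\}$, which does not exceed the stated value.
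\end{proof}

In infinite dimension, we consider objectives with compact Hessian, as is typical for inverse problems with a smoothing forward map. Here the dividing line is infinite smoothness. In contrast with \cite[Theorem~5.1]{FKS}, no gradient inequality is assumed, and the critical points are not restricted to a compact set.

\begin{corollary}\label{cor:hilbert}
Let $U$ be an infinite-dimensional separable Hilbert space and let $G(u)=\|u\|^2$.
\begin{enumerate}
\item If $F\in C^\infty(U)$ and $\nabla^2F(u)$ is compact for every $u$, then $\dim E(F,G)=0$.
\item For every finite $s>1$ there exists $F\in\C^s(U)$, depending on finitely many coordinates, such that $E(F,G)=\R$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\alpha\ne0$, the operator $\nabla^2F(u)+2\alpha\,\mathrm{Id}$ is Fredholm. We obtain (1) from Proposition~\ref{prop:fredholm} by letting $s\to\infty$ for each $\nu$, and then taking the union over $\nu$. For (2), we choose $n$ with $2n-2>s$, and we compose the example of Corollary~\ref{cor:tikhonov} with the orthogonal projection onto an $n$-dimensional subspace. Its witnesses remain witnesses in $U$.
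\end{proof}

\begin{remark}
Smoothness alone does not make the exceptional set countable. In \eqref{eq:curved}, take $\ell=1$ and $\phi\in C^\infty(\R)$ with $\phi'\le0$, where $\phi'$ vanishes exactly on a Cantor set $K\subset[0,1]$ and at the point $3$. Let $\chi=0$ near $[0,1]$ and $\chi=1$ near $3$. Then the uncountably many positive numbers $\phi(x)-\phi(3)$, $x\in K$, are exceptional. As in the proof of Theorem~\ref{thm:threshold}, this example can be transferred to $G(u)=|u|^2$ on $\R^2$.
\end{remark}

\subsection{Palais--Smale sequences and gradient flows}
The Principle for minimizing sequences \cite[Theorem~1.2]{FKS} has the following counterpart at every energy level.

\begin{corollary}\label{cor:PS}
Let $U\subset\R^n$ be open, let $F,G\in\C^s$ with $G$ regular, and let $s>s^\star$. For almost every $\alpha\in\R^m$ the following holds.
\begin{enumerate}
\item For every $c\in\R$ there exists $G_{\alpha,c}\in\R^m$ such that $G(u_k)\to G_{\alpha,c}$ for every sequence $(u_k)$ that is relatively compact in $U$ and satisfies $H_\alpha(u_k)\to c$ and $\nabla H_\alpha(u_k)\to0$.
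\item Along every relatively compact solution of $\dot u=-\nabla H_\alpha(u)$ on $[0,+\infty)$, both $F$ and $G$ converge, and their limits depend only on the limit of the energy.
\end{enumerate}
If $G$ is injective, these sequences and trajectories converge. If instead $1<s<s^\star$, there exists $F\in\C^s(U)$ for which (1) and (2) fail for every $\alpha$.
\end{corollary}
\begin{proof}
Let $\alpha\notin E(F,G)$, so that $G$ is constant on the critical points of any given energy $c$. All the cluster points of a sequence as in (1) are such critical points, and (1) follows. Along a trajectory as in (2), the energy converges, and $|\nabla H_\alpha(u)|^2$ is integrable and uniformly continuous in time, so it tends to zero. Hence (2) follows from (1). If $G$ is injective, there is only one cluster point. For the last assertion, we take $F$ from part (2) of Theorem~\ref{thm:threshold}, and we consider the constant sequences and trajectories at the two points of a witness.
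\end{proof}

\begin{thebibliography}{99}

\bibitem{AFKS} S.~Almi, M.~Fornasier, J.~Klemenc, and A.~Scagliotti. Balanced quasistatic evolutions of critical points in metric spaces. arXiv:2506.09812, 2025.

\bibitem{Bates} S.~M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. \emph{Proc. Amer. Math. Soc.}, 117:279--283, 1993.

\bibitem{FKS} M.~Fornasier, J.~Klemenc, and A.~Scagliotti. Trade-off Invariance Principle for minimizers of regularized functionals. arXiv preprint, 2024.

\bibitem{GG} M.~Golubitsky and V.~Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.

\bibitem{Grinberg} E.~L. Grinberg. On the smoothness hypothesis in Sard's theorem. \emph{Amer. Math. Monthly}, 92:733--734, 1985.

\bibitem{IJT} K.~Ito, B.~Jin, and T.~Takeuchi. A regularization parameter for nonsmooth Tikhonov regularization. \emph{SIAM J. Sci. Comput.}, 33:1415--1438, 2011.

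\bibitem{KS} J.~Klemenc and A.~Scagliotti. Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493, 2026.

\bibitem{Mattila} P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem{Moreira} C.~G. Moreira. Hausdorff measures and the Morse--Sard theorem. \emph{Publ. Mat.}, 45:149--162, 2001.

\bibitem{Sard} A.~Sard. The measure of the critical values of differentiable maps. \emph{Bull. Amer. Math. Soc.}, 48:883--890, 1942.

\bibitem{Whitney} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.

\bibitem{Yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264:495--515, 1983.

\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer, 2004.

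\end{thebibliography}

\end{document}
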